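# Evaluation Complexity of Second-Order Methods for Low Order Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superposition methods for Protein Alignment minimize the least of $m$ smooth functions. We ask how many evaluations are needed to find a point at which a function attaining the minimum has gradient norm at most $\varepsilon$. Every evaluation identifies such a function at no extra cost. The Hessians, their Lipschitz constants and the initial gap are bounded by one, and the dimension is unrestricted. Fix $b<1/4$ and let $m$ exceed a constant. For $m\le\varepsilon^{-b}$, the deterministic complexity is $\Theta(m\,\varepsilon^{-3/2})$. For $m\le\varepsilon^{-2b}$, the randomized complexity is $\sqrt m\,\varepsilon^{-3/2}$, up to a factor $O(\log\log\varepsilon^{-1})$. For $m\ge\varepsilon^{-2}$ (or $m\ge\varepsilon^{-4}$ if randomization is allowed), no method improves on the exponent 2 of the trust region method of Andreani, Martínez and Martínez.

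## 1 Introduction

Two protein structures are compared by moving one over the other and scoring the best correspondence between their atoms. Each correspondence has a smooth score. After a change of sign, the task is to minimize
$$f_{min}(x)=\min\{f_1(x),\dots,f_m(x)\},$$
which is a Low Order Value Optimization (LOVO) problem [4]. A function that attains the minimum at $x$ is called *active*. In Protein Alignment, Dynamic Programming finds an active function without inspecting the $m$ candidates.

Andreani, Martínez and Martínez [3] gave a Newtonian trust region method for this problem, which we call LOVO-TR. It uses the Taylor model of one active function. Assuming Lipschitz-continuous Hessians, they proved that every limit point is second-order stationary for some active function, and that convergence is quadratic under a nondegeneracy assumption. Neither conclusion depends on $m$. They also remarked that other smooth methods can be applied to the active function in the same way, possibly with different properties. Evaluations took nearly all the time in their experiments, so it is natural to ask how many can be saved.

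For $m=1$ the answer is known. Newton's method may need essentially $\varepsilon^{-2}$ iterations to bring the gradient norm below $\varepsilon$ [9]. Cubic regularization needs $O(\varepsilon^{-3/2})$ [13], and this is optimal, even among randomized methods [7]. Upper complexity bounds for LOVO methods can be found in [14] and its references. The dependence of higher-order complexity on $m$ has been studied for sums of $m$ functions [10, 15]. We know of no such result for their minimum.

One might expect the bound $O(\varepsilon^{-3/2})$ to extend to LOVO uniformly in $m$, as the convergence theory does. We show that it does not. Take unit bounds on the Hessians, their Lipschitz constants and the initial gap, and let the dimension be arbitrary. For fixed $b\in(0,1/4)$, small $\varepsilon$ and $m\ge m_0(b)$, the optimal numbers of evaluations are as follows.

| Methods | Range of $m$ | Evaluations |
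|---|---|---|
| Deterministic | $m\le\varepsilon^{-b}$ | $\Theta(m\,\varepsilon^{-3/2})$ |
| Randomized | $m\le\varepsilon^{-2b}$ | $\Omega(\sqrt m\,\varepsilon^{-3/2})$ and $O(\sqrt m\,\varepsilon^{-3/2}\log\log\varepsilon^{-1})$ |
| Deterministic | $m\ge\varepsilon^{-2}$ | $\Theta(\varepsilon^{-2})$ |
| Randomized | $m\ge\varepsilon^{-4}$ | $\Theta(\varepsilon^{-2})$ |

The lower bounds in the first two rows are the main result. The corresponding upper bounds come from a trust region method that also examines inactive functions. By contrast, we show that LOVO-TR, and cubic regularization of the active function with a fixed weight, can take $\Omega(\varepsilon^{-2})$ iterations with only two functions of two variables.

Our hard problems use a chain of hidden vectors, as in [7]. Hiding each link of a chain in one of many functions is an idea used in [8] for the maximum of convex functions. The obstacle here is that the function that permits progress is the lowest one, and every evaluation reports the lowest function at the point chosen. We overcome this with quadratic terms that confine each evaluation to six vertices of a graph. Every link then requires a fresh discrete local search. The techniques for that search, and the sampling step of our algorithm, come from Aldous [2], Llewellyn, Tovey and Trick [12], Aaronson [1] and Zhang [16].

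Section 2 defines the model. Section 3 analyzes LOVO-TR and the new algorithm. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

**Notation**

Vector norms are Euclidean and matrix norms are spectral. $\mathcal B(x,r)$ is a closed ball and $e_j$ is a coordinate vector. We write $A\succcurlyeq B$ when $A-B$ is positive semidefinite. The set of active indices at $x$ is $I_{min}(x)$.

## 2 Formulation

A problem consists of a dimension $n$, an initial point $x_0\in\mathbb R^n$ and functions $f_1,\dots,f_m\in C^2(\mathbb R^n)$ such that, for all $i,x,x'$,
$$\|\nabla^2f_i(x)\|\le M,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le L\|x-x'\|,\qquad f_{min}(x_0)-\inf f_{min}\le\Gamma. \tag{1}$$

A point $x$ is *$\varepsilon$-critical* if $\|\nabla f_i(x)\|\le\varepsilon$ for some $i\in I_{min}(x)$. It is *second-order $\varepsilon$-critical* if, for the same $i$, also $\nabla^2f_i(x)\succcurlyeq-\sqrt{L\varepsilon}\,I$. This is the approximate form of the conclusion of [3, Theorem 3.2].

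An *evaluation* at a pair $(x,i)$ returns the index $\nu(x)=\min I_{min}(x)$, together with the values, gradients and Hessians of $f_i$ and $f_{\nu(x)}$ at $x$. In alignment terms, it comprises one Dynamic Programming call and the scoring of one freely chosen correspondence. A method knows $n,m,x_0,L,M,\Gamma,\varepsilon$, and is charged only for evaluations.

Let $N_{det}$ be the least number of evaluations with which a deterministic method can output an $\varepsilon$-critical point for every problem satisfying (1). Define $N_{ran}$ likewise for randomized methods that succeed with probability at least $1/2$ on every problem. Set
$$T=\frac{\Gamma\sqrt L}{\varepsilon^{3/2}},\qquad \kappa=\frac{M}{\sqrt{L\varepsilon}},\qquad\text{so that}\qquad \kappa T=\frac{M\Gamma}{\varepsilon^2}.$$

By rescaling variables and function values, we may give $L$ and $\varepsilon$ any positive values without changing $T$ or $\kappa$. Hence $N_{det}$ and $N_{ran}$ depend only on $m,T,\kappa$. We assume throughout that $T,\kappa\ge1$.

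At a point that is not $\varepsilon$-critical, the step $-\nabla f_{\nu(x)}(x)/M$ lowers $f_{min}$ by at least $\varepsilon^2/(2M)$. Therefore,
$$N_{ran}\le N_{det}\le 2\kappa T+1. \tag{2}$$

## 3 Trust region algorithms

Let $\psi_i^k$ be the second-order Taylor polynomial of $f_i$ at $x_k$. By (1),
$$|f_i(x)-\psi_i^k(x)|\le L\|x-x_k\|^3/6. \tag{3}$$

### 3.1 Methods that use only the active function

An iteration of LOVO-TR begins with a radius $\Delta\ge\Delta_{\min}$. It computes a step $s$ that minimizes $\psi^k_{\nu(x_k)}(x_k+s)$ subject to $\|s\|\le\Delta$. The step is accepted if $f_{min}$ falls by at least $\alpha\,Pred$, where $Pred$ is the decrease of the model. Otherwise a new radius is chosen in $[\sigma_1\|s\|,\sigma_2\Delta]$. Here $\alpha\in(0,1)$ and $0<\sigma_1<\sigma_2<1$ are fixed.

The usual smooth argument gives the following bound.

**Proposition 3.1.** *If $\Delta_{\min}\ge\sqrt{\varepsilon/L}$, then LOVO-TR reaches a second-order $\varepsilon$-critical point in $O(\kappa T)$ iterations, for every $m$.*

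*Proof.* Scale so that $L=\varepsilon=1$. By (3), rejection implies $\|s\|^3/6>(1-\alpha)Pred$.

If the active gradient has norm greater than 1, the Cauchy step gives $Pred\ge\frac12\min\{\Delta,1/\kappa\}$. Since $\Delta\ge\|s\|$, rejected steps satisfy $\|s\|\ge(1-\alpha)/\kappa$. So the accepted radius is at least $\sigma_1(1-\alpha)/\kappa$.

If the active Hessian has an eigenvalue below $-1$, then $Pred\ge\Delta^2/2$. In the same way, the accepted radius is at least $\sigma_1(1-\alpha)$.

In both cases $f_{min}$ falls by $\Omega(1/\kappa)$, and its total decrease is at most $T$. □

If the initial radii are bounded above and $L,M$ are fixed, each of these iterations uses $O(\log\varepsilon^{-1})$ evaluations.

The next example shows that the exponent in Proposition 3.1 is exact. It also covers cubic regularization of the active function, whose step minimizes $\psi^k_{\nu(x_k)}(x_k+s)+\sigma\|s\|^3/3$ for a fixed $\sigma>0$.

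**Proposition 3.2.** *For each of these two methods and every small $\varepsilon$, there is a problem with $m=n=2$ and $L=M=\Gamma=3$ on which the first $\Omega(\varepsilon^{-2})$ iterates are not $\varepsilon$-critical.*

*Proof.* Put $\sigma=0$ in the case of LOVO-TR, and define
$$A=4\varepsilon^2,\quad h=\pi A^{1/3},\quad \lambda=\sigma\sqrt{h^2+4\varepsilon^2},\quad \zeta=(1+2\lambda)\varepsilon,\quad p=(h/\pi+\lambda)h.$$
Fix a smooth function $W\ge-2$ that equals $-t$ for $t\le1$ and is constant for $t\ge2$. For $i=1,2$, let
$$f_i(y,z)=W(py)-(-1)^iA\cos(\pi y/h)+\tfrac12\big(z+(-1)^i\zeta\big)^2.$$
For small $\varepsilon$, (1) holds with $x_0=(0,\varepsilon)$, and $\zeta<4\varepsilon$.

Suppose that $x_k=(kh,(-1)^k\varepsilon)$ and $(k+1)ph\le1$. The function with $i\equiv k\pmod 2$ lies below the other by $2A-2\varepsilon\zeta>0$. Its gradient is $g=(-p,(-1)^k(\varepsilon+\zeta))$, of norm at least $2\varepsilon$. Its Hessian is $H=\mathrm{diag}(h/\pi,1)$.

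The vector $s=(h,-2(-1)^k\varepsilon)$ satisfies $(H+\sigma\|s\|I)s=-g$, so it minimizes the strictly convex model. If $\sigma=0$, then $\|s\|\le\Delta_{\min}$ for small $\varepsilon$, and the actual decrease $ph=4\pi^2\varepsilon^2$ exceeds $Pred=ph/2+2\varepsilon^2$. Thus both methods move to $((k+1)h,(-1)^{k+1}\varepsilon)$. The claim follows because $ph=O(\varepsilon^2)$. □

### 3.2 A method that examines inactive functions

In this subsection we scale so that $L=1$ and $\varepsilon=16$. Then $M=4\kappa$ and $\Gamma=64T$. Define
$$\delta=\frac1{100\kappa},\qquad J=1+\lceil\log_2\log_2(100\kappa)\rceil.$$
Given an iterate $x_k$, write
$$\bar f=f_{min}(x_k),\qquad \mathcal B_k=\mathcal B(x_k,\tfrac12),\qquad \varphi_i(x)=f_i(x)+\tfrac52\|x-x_k\|^2,\qquad \mu_i=\min_{\mathcal B_k}\varphi_i.$$

Call $i$ *successful* if the minimum of $\psi_i^k$ on $\mathcal B(x_k,1)$ is at most $\bar f-1/3$. Call $i$ *regular* if it is not successful and $\nabla^2f_i(x_k)\succcurlyeq-3I$.

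To *refine* a regular index $i$, start at $w_0=x_k$ and take $J$ Newton steps. Each step minimizes, over $\mathcal B_k$, the second-order Taylor polynomial of $\varphi_i$ at the current point. Once $(x_k,i)$ has been evaluated, this costs $J$ evaluations, including one at the final point $w_J$.

The algorithm rests on the following lemma.

**Lemma 3.1.**

1. *Refining a regular index $i$ gives $\varphi_i(w_J)\le\mu_i+\delta$.*
2. *Suppose that $i$ is not successful, $w\in\mathcal B_k$ and $\varphi_i(w)\le\bar f+\delta$. Then $i$ is regular and $\nabla^2f_i(w)\succcurlyeq-4I$. Moreover, $\|\nabla f_i(w)\|\le16$ or $\mu_i<\varphi_i(w)-\delta$.*

*Proof.* For regular $i$ we have $\nabla^2\varphi_i\succcurlyeq I$ on $\mathcal B_k$. Let $w_*$ be the minimizer of $\varphi_i$ on $\mathcal B_k$, and let $r_j=\|w_j-w_*\|$. Adding the variational inequalities that characterize $w_*$ and $w_{j+1}$ gives
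$$r_{j+1}^2\le\big[\nabla\varphi_i(w_*)-\nabla\varphi_i(w_j)-\nabla^2\varphi_i(w_j)(w_*-w_j)\big]^T(w_{j+1}-w_*)\le\tfrac12r_j^2r_{j+1}.$$
Since $r_0\le1/2$, we get $r_j\le2^{-2^j}$. Comparing the model values at $w_{j+1}$ and $w_*$,
$$\varphi_i(w_{j+1})\le\mu_i+\frac{r_j^3+(2r_j)^3}{6}\le\mu_i+r_j.$$
Taking $j=J-1$ proves part 1.

For part 2, suppose that $\nabla^2f_i(x_k)$ has a unit eigenvector $d$ with eigenvalue below $-3$. The points $w\pm d/2$ belong to $\mathcal B(x_k,1)$, so
$$\psi_i^k(w)>\tfrac12\big[\psi_i^k(w+d/2)+\psi_i^k(w-d/2)\big]+\tfrac38>\bar f+\tfrac1{24}.$$
By (3), $f_i(w)>\bar f+1/48$, a contradiction. Hence $i$ is regular, and the bound on $\nabla^2f_i(w)$ follows from $L=1$.

Also by (3), $f_i(w)>\bar f-17/48$. Together with $\varphi_i(w)\le\bar f+\delta$, this gives $\|w-x_k\|<2/5$. If $\|\nabla f_i(w)\|>16$, then $\|\nabla\varphi_i(w)\|>14$. A steepest descent step of length $t=1/(10\kappa)$ stays in $\mathcal B_k$ and lowers $\varphi_i$ by at least $14t-9\kappa t^2/2>\delta$. □

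**Algorithm 3.1.**

To *test* an index $i$, evaluate at $(x_k,i)$ and minimize $\psi_i^k$ on $\mathcal B(x_k,1)$. Whenever a tested index is successful, take this minimizer as $x_{k+1}$, set $k\leftarrow k+1$ and go to Step 1.

**Step 0.** Set $k\leftarrow0$.

**Step 1.** In the deterministic version, let $S=\{1,\dots,m\}$. In the randomized version, let $S$ consist of $\nu(x_k)$ and $\lceil\sqrt m\,\rceil$ independent uniform indices. Test the members of $S$.

**Step 2.** Refine every regular $i\in S$. Let $w$ be the resulting point with the least value of its function $\varphi_i$.

**Step 3.** Test $j=\nu(w)$. If $\|\nabla f_j(w)\|\le16$, output $w$. Otherwise refine $j$, replace $w$ by the result, and repeat Step 3.

**Theorem 3.1.** *Both versions terminate at a second-order $\varepsilon$-critical point. The deterministic version uses at most $m(384T+J+2)$ evaluations. The randomized version uses at most $5\sqrt m\,(J+1)(384T+1)$ in expectation. Consequently,*
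$$N_{det}=O\big(m(T+J)\big),\qquad N_{ran}=O(\sqrt m\,TJ).$$

*Proof.* By (3), each successful test lowers $f_{min}$ by at least $1/6$. So there are at most $384T+1$ iterations.

Consider an iteration that reaches Step 2. By Lemma 3.1, applied at $x_k$, the index $\nu(x_k)$ is regular. Clearly $\mu_{\nu(x_k)}\le\bar f$. Let $\mu$ be the least $\mu_i$ among the indices refined so far in this iteration. We claim that, on each entry to Step 3,
$$\varphi_{\nu(w)}(w)\le\mu+\delta\le\bar f+\delta. \tag{4}$$
This holds after Step 2, by Lemma 3.1 and because $\varphi_{\nu(w)}(w)=\min_i\varphi_i(w)$. Suppose that (4) holds and that $j=\nu(w)$ is not successful. By Lemma 3.1, either $w$ is output and is second-order $\varepsilon$-critical, or $j$ is regular and $\mu_j<\mu$. In the second case, refining $j$ restores (4).

Thus the indices refined at Step 3 are distinct, and each has a smaller value $\mu_j$ than every regular member of $S$.

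In the deterministic version there is no such index, and no test can succeed after Step 1 has been completed. So Step 2 is reached only in the last iteration, which gives the first bound.

In the randomized version, list the regular indices by increasing $\mu_i$. The $r$-th one is refined at Step 3 only if the sample misses the first $r$. The expected number of these refinements is therefore at most
$$\sum_{r=1}^m(1-r/m)^{\lceil\sqrt m\,\rceil}\le\sqrt m.$$
Given the past, an iteration costs at most $(J+1)(2\sqrt m+3)$ evaluations in expectation. This gives the second bound. The bound on $N_{ran}$ follows from Markov's inequality. □

## 4 Lower bounds

### 4.1 Searching for the end of a path

A *search graph* is a finite set $V$ with a root $o$ and maps $\xi_1,\dots,\xi_4:V\to V$, where $\xi_4\equiv o$. Let $\xi_0$ be the identity. A *path* is a sequence of distinct vertices $v_0=o,v_1,\dots,v_k$, each obtained from the preceding one by one of the maps. Its *length* is $k$ and its *end* is $v_k$.

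The *height* associated with a path is given by $h(v_j)=-j$, and by $h(v)=1$ off the path. Observe that
$$\text{if $v$ is not the end, then } h(\xi_r(v))\le h(v)-1\text{ for some } r\in\{1,\dots,4\}. \tag{5}$$
A *probe* at $v$ reveals $h(v)$ and whether $v$ is the end. A *strategy* chooses each probe deterministically from the preceding answers.

The first lemma uses the separator adversary of [12].

**Lemma 4.1.** *There is $\gamma>0$ such that, for every large even $\ell$, some search graph with $\ell$ vertices has the following property. For every strategy, there is a path whose end is missed by the first $\lfloor\gamma\ell/8\rfloor$ probes.*

*Proof.* By [6], there is $\gamma\in(0,1]$ such that, for every large even $\ell$, there is a 3-regular graph on $\ell$ vertices in which each set $X$ with $|X|\le\ell/2$ has at least $\gamma|X|$ neighbors outside $X$. Let $\xi_1,\xi_2,\xi_3$ list the neighbors in this graph, and choose any root.

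Deleting at most $\gamma\ell/8$ vertices leaves a component with more than $\ell/2$ vertices. Otherwise some union of components would have between $\ell/4$ and $\ell/2$ vertices. It would have at least $\gamma\ell/4$ outside neighbors, all of them deleted.

Let $U$ be the large component left by the vertices probed so far. We maintain a path whose only vertex in $U$ is its end, beginning with $U=V$ and the path $(o)$. When a new probe shrinks $U$ to $U'$, extend the path by a shortest route inside $U$ from its end to $U'$. Then answer according to the extended path.

The invariant is preserved, and the probed vertex is not the end. Heights outside $U'$ never change afterwards. So all answers agree with the final path. □

The second lemma uses a random walk with a clock, as in [16]. We give a direct proof of the distributional form that we need.

**Lemma 4.2.** *Let $\ell=2^p$, where $p\ge4$ is an integer. There are a search graph with $\ell(\ell+1)$ vertices and a random path of length $\ell$ such that, for every strategy, the first $\ell/16$ probes miss the end with probability at least $1/2$.*

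*Proof.* Take $V=\{0,\dots,\ell\}\times\{0,1\}^p$ and $o=(0,0\cdots0)$. Call the first coordinate the layer. For $k<\ell$, the maps $\xi_1$ and $\xi_2$ send $(k,w_1\cdots w_p)$ to $(k+1,w_2\cdots w_p0)$ and $(k+1,w_2\cdots w_p1)$. All remaining values of the maps are $o$. The path chooses between $\xi_1$ and $\xi_2$ by fair coins. Given $v_0,\dots,v_k$, any specified vertex equals $v_{k+j}$ with probability at most $2^{-\min\{j,p\}}$.

Extend the strategy arbitrarily to all answer histories. We build a list of probes with tentative answers in $R=\ell/8$ rounds. Round $r$ is as follows.

1. Append the probe that the strategy chooses after the listed history.
2. Reveal the path up to layer $8r$. Answer the new probe as though all vertices in later layers were off the path.
3. If some listed answer is now seen to be wrong, delete the earliest such probe and all later ones. Charge these deletions to that probe.

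The probe appended in round $r$ depends only on $v_0,\dots,v_{8(r-1)}$. Let its layer be $8(r-1)+j$. It is charged only if $j>8$ and it lies on the path. In that case the error is seen in round $r-1+\lceil j/8\rceil$, so the charge is at most $\lceil j/8\rceil\le j/4$. Since $j\le2^p$, the expected charge is at most $(j/4)2^{-\min\{j,p\}}\le1/4$.

By Markov's inequality, the final list has more than $R/2$ probes with probability at least $1/2$. All its answers are correct, so it is an initial segment of the true run. A probe at the end receives a correct answer only in round $R$, and is then last in the list. Hence the first $R/2$ probes miss the end. □

### 4.2 The functions

Fix a search graph and positive integers $\ell,\tau,B,q$. For each $t=1,\dots,\tau$, the hidden data are:

- a path $\pi_t$ of length at most $\ell$, with height $h_t$;
- a vector $a_t\in\{10e_1,\dots,10e_B\}\subset\mathbb R^B$.

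The variable is $x=(y,z)$, and $x_0=0$. The part $y$ records which of the vectors $a_t$ have been reached. The part $z$ selects vertices of the graph.

**The terms in $y$.** Fix a $C^\infty$ function $\theta$ that equals 1 on $(-\infty,0]$, equals 0 on $[1,\infty)$, and has $\theta'<0$ on $(0,1)$. Write
$$\theta_{r,r'}(s)=\theta\Big(\frac{s-r}{r'-r}\Big),\qquad \chi(s)=\int_0^s\big(1-\theta_{15,16}(r)\big)\,dr.$$
For $y=(y_1,\dots,y_\tau)\in(\mathbb R^B)^\tau$, define
$$u_t=\|y_t-a_t\|,\qquad \omega_t=1-\theta_{2,3}(u_t),\qquad S_t=\sum_{s\le t}\omega_s^2,\qquad g_t=\theta(S_{t-1})-\theta(S_t),$$
with $S_0=0$. The weights $g_t$ smoothly select the first block that is far from its hidden vector. A similar gate, based on a norm, appears in [5].

Let $\iota_t(v)$ be 1 if $v$ is the end of $\pi_t$, and 0 otherwise. Set
$$F(y)=\sum_{t=1}^\tau\big[\chi(\|y_t\|)-\theta_{1,4}(u_t)\big],\qquad G_v(y)=\sum_{t=1}^\tau g_t\Big[\frac{h_t(v)}{\ell}-\iota_t(v)\,\theta_{1,27}(u_t)\Big].$$
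Since $g_t\ge0$ and $\sum_tg_t\le1$,
$$-2\le G_v\le1. \tag{6}$$

**Lemma 4.3.** *There is an absolute constant $C_1\ge1$ that bounds the norms of the derivatives of $F$ of orders 2 and 3, and of $G_v$ of orders 1, 2 and 3.*

*Proof.* By polarization, it suffices to bound the derivatives $\partial^k$ along a unit vector $d=(d_1,\dots,d_\tau)$. Below, $C$ denotes absolute constants.

Each radial function in the construction is constant within distance 1 of its center. So, if it depends on block $t$, its derivative $\partial^k$ is at most $C\|d_t\|^k$ in absolute value, for $k=1,2,3$. This proves the claim for $F$.

Fix $y$ and put $\rho_t=\omega_t^2+\|d_t\|^2$. Then $|\partial^k(\omega_t^2)|\le C\rho_t$ for $0\le k\le3$. Let $t_*$ be the largest $t\le\tau$ with $S_{t-1}\le1$. For $t>t_*$, the function $g_t$ vanishes near $y$. Moreover, $\sum_{t\le t_*}\rho_t\le3$. For $t\le t_*$, write
$$g_t=-\omega_t^2\int_0^1\theta'(S_{t-1}+r\omega_t^2)\,dr.$$
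By the chain rule and the preceding bounds, the integral and its first three derivatives are bounded by $C$. The same is true of the bracket in the definition of $G_v$. Hence $|\partial^kG_v|\le C\sum_{t\le t_*}\rho_t\le3C$. □

We now fix the absolute constants
$$c_0=\min\Big\{1,\ \min_{[2,3]}|\theta_{1,4}'|,\ \min_{[3,26]}|\theta_{1,27}'|\Big\},\qquad \eta=\frac{c_0}{2C_1},\qquad \varepsilon_0=\frac{\eta c_0}{2}.$$

**The terms in $z$.** The variable $z$ has five blocks in $\mathbb R^V$, indexed by $c\in\mathbb Z_5$. Let $p_{v,c}$ be the point whose block $c+r$ is $e_{\xi_r(v)}$, for $r=0,\dots,4$. Thus block $c$ names $v$, and the other four blocks name its neighbors. Any two such points are at distance at most $\sqrt{10}$.

Put
$$\beta=\ell^{1/q},\qquad \lambda_j=\frac{\beta^j}{64\ell},\qquad \Lambda=256\,\ell\sqrt{q\beta},\qquad w=\Lambda z.$$
For $v\in V$, $c\in\mathbb Z_5$ and $0\le j<q$, define
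$$Q_{v,c,j}(w)=16\|w_c-e_v\|^2+\lambda_j\|w-p_{v,c}\|^2-\frac{j}{2q\ell}.$$

The problem consists of the $5q|V|+1$ functions
$$f_{v,c,j}=F(y)+\eta\big[G_v(y)+Q_{v,c,j}(w)\big],\qquad f_*=F(y)+\eta\Big[3+\frac{\lambda_0}2\|w-p_{o,0}\|^2\Big]. \tag{7}$$
Their numbering does not depend on the hidden data. If more functions are required, we add copies of $f_*+1$, which are never active.

We have $F(0)=0$ and $F\ge-\tau$. So, by Lemma 4.3 and (6), conditions (1) hold with
$$L=2C_1,\qquad M=O(q\,\ell^{2+1/q}),\qquad \Gamma=\tau+7. \tag{8}$$

The next lemma limits what an active index can reveal. Define
$$V(z)=\{v\in V:\ \|w_c-e_v\|^2<1/2\text{ for some }c\}.$$

**Lemma 4.4.** *The set $V(z)$ has at most five elements. If $f_{v,c,j}$ is active at $(y,z)$, then $v\in V(z)$.*

*Proof.* The open balls of radius $1/\sqrt2$ around the vectors $e_v$ are disjoint, which proves the first claim. For the second, note that $\frac12\|w-p_{o,0}\|^2\le\|w-p_{v,c}\|^2+10$ and $\lambda_j\ge\lambda_0$. By (6), the inequality $f_{v,c,j}\le f_*$ gives
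$$16\|w_c-e_v\|^2\le3+2+\tfrac12+10\lambda_0<6.\qquad\square$$

**Lemma 4.5.** *At every $\varepsilon_0$-critical point of (7), we have $u_t<2$ for all $t$.*

*Proof.* Let $f$ be active at $(y,z)$, with $\|\nabla f\|\le\varepsilon_0$. In particular, $\|\nabla_zf\|\le\eta$.

If $f=f_*$, then $\|w-p_{o,0}\|\le1/(\Lambda\lambda_0)\le1/4$. Hence $Q_{o,0,0}(w)<2$, and (6) gives $f_{o,0,0}<f_*$. This is impossible.

So $f=f_{v,c,j}$ for some $v,c,j$. The quadratic $Q_{v,c,j}$ has minimizer $p_{v,c}$ and Hessian at least $2\lambda_jI$. Therefore,
$$d:=\|w-p_{v,c}\|\le\frac1{2\Lambda\lambda_j}.$$
If $j<q-1$, then
$$Q_{v,c,j+1}(w)-Q_{v,c,j}(w)\le\lambda_{j+1}d^2-\frac1{2q\ell}\le\frac{16\beta\ell}{\Lambda^2}-\frac1{2q\ell}<0,$$
contrary to the activity of $f$. Thus $j=q-1$ and $\lambda_j=1/(64\beta)$. Since $\beta\le\ell$, we obtain $d^2\le1/(64\ell)$. For $r=1,\dots,4$, it follows that
$$Q_{\xi_r(v),c+r,0}(w)\le16d^2+\frac{(\sqrt{10}+d)^2}{64\ell}<\frac1{2\ell}<Q_{v,c,j}(w)+\frac1\ell. \tag{9}$$

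We turn to $y$. If $\|y_t\|\ge16$ or $u_t\in[2,3]$ for some $t$, then block $t$ of $\nabla F$ has norm at least $c_0$. This would give $\|\nabla_yf\|\ge c_0-\eta C_1>\varepsilon_0$. Hence $\|y_t\|<16$ and $u_t\notin[2,3]$ for all $t$. In particular, near $y$ every $\omega_t$ is identically 0 or identically 1.

Suppose that $u_t>3$ for some $t$, and take the first such $t$. Near $y$, we have $g_t=1$ and all other weights vanish. There are two cases.

If $v$ is not the end of $\pi_t$, then (5) gives an $r$ with $G_{\xi_r(v)}(y)\le G_v(y)-1/\ell$. By (9), $f_{\xi_r(v),c+r,0}<f$ at $(y,z)$, a contradiction.

If $v$ is the end, differentiate in block $t$ along $(y_t-a_t)/u_t$. The term $-\theta_{1,4}(u_t)$ has nonnegative derivative. So does $\chi(\|y_t\|)$, because $y_t^T(y_t-a_t)>0$ wherever $\chi'(\|y_t\|)\ne0$. Since $3<u_t<26$, the derivative of $G_v$ is at least $c_0$. Thus $\|\nabla f\|\ge\eta c_0>\varepsilon_0$, again a contradiction. □

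### 4.3 The main lower bound

**Theorem 4.1.** *For every $a\in(0,1/2)$ there are $c_a,C_a>0$ such that, whenever $m,T,\kappa\ge C_a$,*
$$N_{det}\ge c_a\min\{m,\kappa^a\}\,T,\qquad N_{ran}\ge c_a\min\{\sqrt m,\kappa^a\}\,T.$$

*Proof.* Choose $q$ with $2+1/q\le1/a$. For deterministic methods, use the graph of Lemma 4.1 and put $P=\lfloor\gamma\ell/8\rfloor$. For randomized methods, use that of Lemma 4.2 and put $P=\ell/16$.

Count the output of a method as one last evaluation. Suppose that the method makes $E\le\tau P/24$ evaluations in total, where $\tau\ge8$, and take $B=10\tau E$. We show that it fails on some problem of the form (7).

*A simulated run.* Let $f^{(t)}$ be the family obtained from (7) by replacing $\theta_{1,4}(u_s)$ by 0 and $\omega_s$ by 1, for all $s\ge t$. In this family $g_s=0$ for $s>t$, so it does not involve $a_s$ or $\pi_s$ for $s>t$. A member with vertex $v$ involves $\pi_t$ only through the answer to a probe at $v$. It involves $a_t$ only if $v$ is the end of $\pi_t$. The member $f_*^{(t)}$ involves neither. Lemma 4.4 remains valid, since (6) does.

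Associate with each evaluation at $((y,z),i)$ the probes at $V(z)$ and at the vertex of $i$, if it has one. There are at most six. Run the method in stages $1,\dots,\tau$, answering with $f^{(t)}$ during stage $t$. That stage is completed by the first evaluation whose probes include the end of $\pi_t$.

Until then, the answers are determined by the data of earlier stages and by the results of the probes. This has two consequences.

- Given the earlier data and the coins of the method, stage $t$ follows a strategy for probing $\pi_t$.
- The points evaluated in stages $1,\dots,t$ do not depend on $a_t,\dots,a_\tau$.

Call the run *faithful* if, for each $t$, all points evaluated in stages $1,\dots,t$ satisfy $\|y_t-a_t\|>4$. In a faithful run, $f^{(t)}$ agrees with (7) near every point of stage $t$. The run therefore coincides with the true one. If, in addition, the $E$ evaluations do not complete all $\tau$ stages, then the output has $u_\tau>4$. By Lemma 4.5, it is not $\varepsilon_0$-critical.

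Note that a given $y_t$ lies within distance 4 of at most one of the $B$ candidates for $a_t$.

*Deterministic methods.* For $t=1,\dots,\tau$, first choose $\pi_t$ by Lemma 4.1. Then choose $a_t$ at distance greater than 4 from block $t$ of every point evaluated so far, which is possible because $B>E$. The run is faithful. Each completed stage takes more than $P/6$ evaluations, so not all stages are completed, and the method fails.

*Randomized methods.* Choose all hidden data independently, with $a_t$ uniform and $\pi_t$ as in Lemma 4.2. The run is unfaithful with probability at most $\tau E/B=1/10$.

Call a stage *short* if it is completed in at most $P/6$ evaluations. Given the past, each stage is short with probability at most $1/2$. Completing all stages requires at least $3\tau/4$ short ones. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-\tau/8}$. The average success probability is thus at most $1/10+1/e<1/2$. So it is below $1/2$ for some choice of the hidden data.

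*Parameters.* By (8), and because $\varepsilon_0$ is absolute, the two scale-free parameters of (7) are $O(\tau)$ and $O(q\ell^{1/a})$. They are at most $T$ and $\kappa$ if $\tau$ and $\ell$ are at most small multiples of $T$ and $\kappa^a$.

We also need $5q|V|+1\le m$, where $|V|=\ell$ in the deterministic case and $|V|=\ell(\ell+1)$ in the randomized case. For $C_a$ large enough, we can therefore take $\tau$ of order $T$ and an admissible $\ell$ of order $\min\{m,\kappa^a\}$ or $\min\{\sqrt m,\kappa^a\}$, respectively. Since $P$ is of order $\ell$, the theorem follows. □

**Remark.** The proof uses only that answers are determined by the functions near the point evaluated. So it also applies if every evaluation returns all active indices and derivatives of all orders. If no bound $M$ is imposed, the terms $\kappa^a$ can be dropped.

### 4.4 Very many functions

When there are enough functions, none has to be used twice. A chain argument in the manner of [7] then matches (2).

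**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, whenever $m,\kappa T\ge C$,*
$$N_{det}\ge c\min\{m,\kappa T\},\qquad N_{ran}\ge c\min\{\sqrt m,\kappa T\}.$$

*Proof.* Let the method make $E$ evaluations, including its output. Split $x$ into $E+2$ blocks in $\mathbb R^B$, let $d_j$ be a coordinate vector of block $j$, and take $x_0=0$. For $0\le j\le E+1$, define
$$p_j=2(d_1+\dots+d_j)+d_{j+1},\qquad \phi_j(x)=\|x-p_j\|^2-3j.$$
Let $f_1(x)=\|x\|^2/2+3$. Assign the functions $\phi_j$ to distinct indices $i_j\ge2$, and assign $f_1+1$ to all other indices. We have
$$\phi_{j+1}(x)-\phi_j(x)=1-2x^T(d_{j+1}+d_{j+2}). \tag{10}$$

If $j\le E$ and $\|\nabla\phi_j(x)\|\le1/2$, then $\|x-p_j\|\le1/4$ and (10) is negative. If $\|\nabla f_1(x)\|\le1/2$, then $\phi_0(x)<f_1(x)$. Hence $\phi_{E+1}$ is active at every $\frac12$-critical point.

Outside a ball $\mathcal B(0,R)$, with $R$ depending only on $E$, only $f_1$ is active. Inside it, a point has at most $16R^2$ coordinates of absolute value at least $1/4$. Call these coordinates *large*.

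Answer evaluation $t$ as if every $\phi_j$ with $j>t$ were $f_1+1$. The pair chosen for evaluation $t$ then depends only on $d_1,\dots,d_t$ and $i_0,\dots,i_{t-1}$. By (10), its answer is correct, and no $\phi_j$ with $j>t$ is active, unless one of the following occurs for some $j>t$:

- its index is $i_j$;
- its point lies in $\mathcal B(0,R)$ and has a large coordinate along $d_j$.

For a deterministic method, choosing the $i_j$ and $d_j$ successively avoids both events, provided that $m\ge2E+3$ and $B>16R^2E$. For a randomized method, choose them uniformly. The probability that either event ever occurs is at most
$$\frac{E(E+1)}{m-1-E}+\frac{16R^2E(E+2)}B,$$
which is below $1/2$ if $m\ge10E^2$ and $B$ is large. When neither event occurs, the output is not $\frac12$-critical.

The functions are quadratic, so every $L$ is admissible. Also $M=2$ and $\Gamma=3E+4$ are admissible, and give $M\Gamma/\varepsilon^2=8(3E+4)$ for $\varepsilon=1/2$. After rescaling, the problem belongs to the prescribed class whenever $8(3E+4)\le\kappa T$. □

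For $L=M=\Gamma=1$ we have $T=\varepsilon^{-3/2}$ and $\kappa=\varepsilon^{-1/2}$. The first two rows of the table in Section 1 follow from Theorems 3.1 and 4.1, with $a=2b$. The last two follow from (2) and Theorem 4.2.

## 5 Final remarks

The convergence theory of [3] treats a minimum of smooth functions almost as if it were a single function. The optimal evaluation complexity behaves differently. For a moderate number of functions, the exponent 2 of LOVO-TR can be lowered to $3/2$. The price is a factor $m$ for deterministic methods and essentially $\sqrt m$ for randomized ones, although an active function is always supplied. For very many functions, the exponent of LOVO-TR is already the best possible.

Two questions remain open. The first is the exact complexity between the ranges in the table. Our results do not decide whether $N_{det}$ is of order $\min\{m,\kappa\}T$ there.

The second concerns structure. Theorems 4.1 and 4.2 use dimensions that grow with $m$ and $1/\varepsilon$, and they apply to methods that know only (1) and the results of evaluations. They limit what can be proved in the general setting of [3, Section 3]. They do not exclude faster methods that exploit the form of the *Structal* score or the six dimensions of rigid-body motion. Already for a single smooth function, fixing the dimension can change the complexity [11].
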